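\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\yn}{\mathbf{y_n}}
\newcommand{\yk}{\mathbf{y_k}}
\newcommand{\lik}{\mathcal{L}}

\title{A Short Proof of Bayesian Robustness to Outliers\\ in Linear Regression Through the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is wholly robust when observations sent to infinity leave no trace in the posterior distribution. Desgagn\'e and Gagnon established this property for heteroscedastic regression through the origin with log-regularly varying errors. Their proof is long, and the shorter proofs found since for related results require proper priors and allow fewer outliers. We give a short, self-contained proof of their theorem under its original assumptions. The values of the slope are grouped according to the nearest observed ratio, and one change of variables, involving only two observations, controls the integral over each group. The argument also weakens both conditions of the theorem, to conditions that are necessary under a flat prior.
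\end{abstract}

\section{Introduction}

A few aberrant observations can pull a posterior distribution far from the values favoured by the rest of the sample. Heavy-tailed error distributions offer protection against this, and the protection is usually assessed by letting the outliers tend to infinity. Robustness is called \emph{whole} if the limit is the posterior that would have been obtained by deleting them. It is easy to check that the likelihood factor of each outlier becomes flat in the limit. The difficulty is to show that no posterior mass escapes with the outliers.

\citet{box1968} handled outliers in regression with a mixture of two normals, and \citet{west1984} with general scale mixtures. \citet{desgagne2015} obtained whole robustness for a location and a scale together by means of log-regularly varying densities. \citet{dg2019} extended this result to heteroscedastic regression through the origin, the model behind ratio estimation. Their Theorem~1 is the subject of this paper. It covers the improper priors $1$ and $1/\sigma$, and it lets the outliers make up almost two thirds of the sample. Its proof divides the parameter space into four quadrants, subdivides each at thresholds that move with the outliers, and draws on two lemmas and two propositions of \citet{desgagne2015}.

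\citet{gdb2020} and \citet{his2022} went on to treat multiple regression, with the nonoutliers in the majority. Two later papers aim at simpler proofs. \citet{hamura2023} considers one particular family of error densities and proper priors satisfying moment and tail conditions. \citet{gagnon2025} allows more error densities, takes proper priors with exponentially decaying tails for the coefficients, and attributes the complexity of earlier proofs to the generality of their priors. Both require that at least half of the observations be nonoutliers. Neither argument therefore yields the theorem of \citet{dg2019}.

In this paper, we prove that theorem in full from two elementary lemmas. The model is set out in Section~\ref{sec-model}, the error distributions in Section~\ref{sec-lrv}, and the theorem in Section~\ref{sec-conflict}. The proof, in Section~\ref{sec-proofs}, assigns each value of the slope to the nearest ratio $y_i/x_i$. Suppose that there are $\ell$ outliers, of magnitude $\omega$. If the nearest ratio belongs to a nonoutlier, dominated convergence applies. If it belongs to an outlier, then $\ell+1$ other ratios lie at a distance of order $\omega$, and each costs a factor $1/\omega$. This is negligible, because the normalising factor is at least of order $\omega^{-\ell-1/2}$. No distinction of signs is needed, and the scale parameter is never compared with $\omega$.

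The ingredients have precedents. The nearest-ratio intervals are used by \citet{dg2019} for small values of the scale. The separation into a dominated part and a vanishing part appears there and in \citet{hamura2023}. The latter also uses the first bound in (\ref{eq-envelope}) below and a dominating function containing a small power of the scale. The exact integration of a two-observation likelihood against $1/\sigma$ is known from work on default Bayes factors \citep{bpv1998}. Our contribution is to combine this integration with the nearest-ratio intervals in a single estimate, Lemma~\ref{lem-interval}, which covers all scales and all admissible priors at once. It gives both the propriety of the posterior and the absence of escaping mass. It also leads to the necessary and sufficient conditions of Section~\ref{sec-sharp}.

\section{Resolution of Conflicts in Regression Through the Origin}

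\subsection{Model}\label{sec-model}

The setting is that of \citet{dg2019}.

\begin{description}
\item[(i)] The constants $x_1,\ldots,x_n\in\re\setminus\{0\}$ and $\theta\in\re$ are known. Given $\beta\in\re$ and $\sigma>0$, the responses $Y_i=\beta x_i+\epsilon_i$ are independent, and the density of $Y_i$ at $y_i$ is
\[
L_i=L_i(\beta,\sigma):=\frac{f(u_i)}{\sigma|x_i|^\theta},
\qquad\text{where}\quad
u_i:=\frac{y_i-\beta x_i}{\sigma|x_i|^\theta}.
\]

\item[(ii)] The probability density $f$ is continuous, strictly positive and even. The function $g(z):=zf(z)$, $z>0$, is monotonic for large $z$.

\item[(iii)] The prior density $\pi(\beta,\sigma)$, proper or not, is at most a constant multiple of $\max(1,1/\sigma)$.
\end{description}

The observations follow the paths $y_i=a_i+b_i\omega$, where $a_i$ and $b_i$ are fixed and $\omega\to\infty$. We call $r_i:=y_i/x_i$ the \emph{ratio} of observation $i$, and $v_i:=b_i/x_i$ its \emph{velocity}. The nonoutliers and the outliers are indexed by
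\[
K:=\{i:v_i=0\}\qquad\text{and}\qquad O:=\{i:v_i\neq0\}.
\]
There are $k:=|K|>2$ nonoutliers, $m$ negative slope outliers ($v_i<0$) and $p$ positive slope outliers ($v_i>0$). We put $\ell:=m+p=n-k$.

The ratios are pairwise distinct at the values of $\omega$ considered. \citet{dg2019} make the same assumption within their proofs, on the ground that the responses are continuous. It cannot be dropped, since a tie can make the posterior improper (Remark~\ref{rem-ties}).

Write $\yn$ for the whole sample and $\yk$ for the nonoutliers, with likelihoods
\[
\lik(\beta,\sigma\mid\yn):=\prod_{i=1}^nL_i
\qquad\text{and}\qquad
\lik(\beta,\sigma\mid\yk):=\prod_{i\in K}L_i.
\]
For either sample $\mathbf y$, the marginal and posterior densities are
\[
m(\mathbf y):=\int_{\re}\int_0^\infty\pi(\beta,\sigma)\lik(\beta,\sigma\mid\mathbf y)\,d\sigma\,d\beta,
\qquad
\pi(\beta,\sigma\mid\mathbf y):=\frac{\pi(\beta,\sigma)\lik(\beta,\sigma\mid\mathbf y)}{m(\mathbf y)}.
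\]

\begin{proposition}[\citealp{dg2019}]\label{prop-proper}
In this setting, $m(\yn)$ and $m(\yk)$ are positive and finite, so that both posteriors are proper.
\end{proposition}

We reprove this in Section~\ref{sec-proof-proper}.

\subsection{Log-Regularly Varying Distributions}\label{sec-lrv}

The error densities of interest have tails that differ from $1/|z|$ only by a logarithmic factor.

\begin{definition}[\citealp{desgagne2015}]
The density $f$ is log-regularly varying with index $\rho\ge1$, written $zf(z)\in L_\rho(\infty)$, if $g(z^\nu)/g(z)\to\nu^{-\rho}$ as $z\to\infty$, uniformly for $\nu$ in compact subsets of $(0,\infty)$.
\end{definition}

The standard examples have log-Pareto tails, proportional to $|z|^{-1}(\log|z|)^{-\rho}$ with $\rho>1$.

\subsection{Resolution of Conflicts}\label{sec-conflict}

\begin{theorem}[\citealp{dg2019}]\label{thm-main}
In the setting of Section~\ref{sec-model}, suppose that
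\begin{description}
\item[(i)] $zf(z)\in L_\rho(\infty)$ for some $\rho\ge1$,
\item[(ii)] $k>\max(m,p)$.
\end{description}
Then, as $\omega\to\infty$,
\begin{description}
\item[(a)] $m(\yn)\big/\prod_{i\in O}f(y_i)\to m(\yk)$;

\item[(b)] $\pi(\beta,\sigma\mid\yn)\to\pi(\beta,\sigma\mid\yk)$, uniformly on every rectangle $[-\lambda,\lambda]\times[1/\tau,\tau]$ with $\lambda\ge0$ and $\tau\ge1$;

\item[(c)] $\displaystyle\int_{\re}\int_0^\infty\big|\pi(\beta,\sigma\mid\yn)-\pi(\beta,\sigma\mid\yk)\big|\,d\sigma\,d\beta\to0$;

\item[(d)] the distribution of $(\beta,\sigma)$ given $\yn$ converges weakly to its distribution given $\yk$, and likewise for $\beta$ and $\sigma$ separately;

\item[(e)] $[m(\yk)/m(\yn)]\,\lik(\beta,\sigma\mid\yn)\to\lik(\beta,\sigma\mid\yk)$, uniformly on the rectangles in (b).
\end{description}
\end{theorem}

Section~\ref{sec-proof-main} contains the proof. The work lies in result~(a), and the other results are deduced from it as in \citet{desgagne2015}.

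\section{Necessary and Sufficient Conditions}\label{sec-sharp}

Our proof uses conditions (i) and (ii) of Theorem~\ref{thm-main} only through the following consequences:
\begin{description}
\item[(i$'$)] $g(2z)/g(z)\to1$ as $z\to\infty$,
\item[(ii$'$)] no nonzero velocity is shared by $k$ or more observations.
\end{description}

\begin{proposition}\label{prop-sharp}
In the setting of Section~\ref{sec-model}, conditions (i$'$) and (ii$'$) imply results (a) to (e). Conversely, if $\ell\ge1$ and result~(b) holds for the prior $\pi\equiv1$, then (i$'$) and (ii$'$) hold.
\end{proposition}

This is proved in Section~\ref{sec-proof-sharp}. Since $g$ is eventually monotonic, (i$'$) says that $g$ is slowly varying in the sense of Karamata. The proposition thus makes precise, for this model, the informal remarks of \citet{gdb2020} and \citet{hamura2023} on the necessity of super heavy tails.

Condition (ii$'$) says that the nonoutliers need only outnumber each group of outliers that travel together. For example, three nonoutliers suffice to reject any number of outliers with distinct velocities. This concerns the limit along fixed paths and does not improve the breakdown point, for which the worst case is that all outliers travel together.

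\section{Conclusion}

Whole robustness in regression through the origin comes down to a count. Measured against a slope near the nonoutliers, a slope near an outlier has at least one more distant observation to explain. Slowly varying factors cannot make up for the resulting power of $\omega$. Lemma~\ref{lem-interval} turns this count into a bound on the marginal density, without any restriction on the prior beyond that of \citet{dg2019}.

\section{Proofs}\label{sec-proofs}

The letters $C$ and $c$ denote positive constants that may change at each occurrence and never depend on $\beta$, $\sigma$ or $\omega$.

The function $g$ cannot be eventually nondecreasing, because $f$ is positive and integrable. It is therefore nonincreasing on some interval $[M,\infty)$ with $M>0$, and $(1+|z|)f(z)$ is bounded on $\re$.

Let $d_{ij}:=|r_i-r_j|$, and let $I_j$ be the interval of those $\beta$ for which $r_j$ is the nearest ratio. Up to their endpoints, $I_1,\ldots,I_n$ partition $\re$, so that
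\[
m(\yn)=\sum_{j=1}^nA_j,
\qquad\text{where}\quad
A_j:=\int_{I_j}\int_0^\infty\pi(\beta,\sigma)\prod_{i=1}^nL_i\,d\sigma\,d\beta.
\]
For $\beta\in I_j$, the triangle inequality gives $|r_i-\beta|\ge d_{ij}/2$. Together with the bound on $(1+|z|)f(z)$, this yields
\begin{equation}\label{eq-envelope}
L_i\le\frac{C}{\sigma+|r_i-\beta|}\le\frac{C}{\sigma+d_{ij}},\qquad\beta\in I_j.
\end{equation}

\subsection{Proof of Proposition~\ref{prop-proper}}\label{sec-proof-proper}

\begin{lemma}\label{lem-interval}
Suppose that any two ratios are at least $\delta>0$ apart. If $S$ is a set of indices with $j\notin S$ and $1\le|S|\le n-2$, then
\[
A_j\le C\prod_{i\in S}\frac1{d_{ij}},
\]
where $C$ depends on $y_1,\ldots,y_n$ only through $\delta$.
\end{lemma}

\begin{proof}
Pick $h\in S$. For $\beta\in I_j$ and $\sigma>0$,
\[
\pi(\beta,\sigma)\prod_{i=1}^nL_i
\;\stackrel{a}{\le}\;\frac C\sigma\,L_j\prod_{i\in S}L_i
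\;\stackrel{b}{\le}\;C\,\frac{L_jL_h}{\sigma}\prod_{i\in S\setminus\{h\}}\frac1{d_{ij}}.
\]
For step $a$, note that $\pi(\beta,\sigma)\le C(1+\sigma)/\sigma$, that at least one index $i$ lies outside $S\cup\{j\}$, and that $L_i\le C/(1+\sigma)$ for each such index by (\ref{eq-envelope}). Step $b$ is (\ref{eq-envelope}) again.

To integrate $L_jL_h/\sigma$, take the standardised residuals $(u_j,u_h)$ as new variables. The map $(\beta,\sigma)\mapsto(u_j,u_h)$ is one-to-one, since
\[
\frac{|x_h|^\theta}{x_h}u_h-\frac{|x_j|^\theta}{x_j}u_j=\frac{r_h-r_j}{\sigma}
\]
determines $\sigma$, after which $u_j$ determines $\beta$. Its Jacobian has absolute value $|x_jx_h|^{1-\theta}d_{hj}/\sigma^3$. Hence
\[
\int_{\re}\int_0^\infty\frac{L_jL_h}{\sigma}\,d\sigma\,d\beta
\le\frac{1}{|x_jx_h|\,d_{hj}}\int_{\re^2}f(u_j)f(u_h)\,du_j\,du_h
=\frac{1}{|x_jx_h|\,d_{hj}},
\]
which supplies the remaining factor.
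\end{proof}

Since $n\ge3$, the lemma applies with $|S|=1$ and shows that every $A_j$ is finite. Thus $m(\yn)<\infty$. Applying the same argument to the sample of $k\ge3$ nonoutliers gives $m(\yk)<\infty$. Both are positive because $f>0$. \qed

\subsection{Proof of Theorem~\ref{thm-main}}\label{sec-proof-main}

Condition (ii) implies (ii$'$), because observations sharing a nonzero velocity are outliers of the same type. Condition (i) implies (i$'$): for $\nu>1$ and large $z$,
\[
1\ge\frac{g(2z)}{g(z)}\ge\frac{g(z^\nu)}{g(z)}\longrightarrow\nu^{-\rho},
\]
and $\nu$ may be taken arbitrarily close to $1$. From here on, only (i$'$) and (ii$'$) are used.

The next lemma is the monotone case of the uniform convergence theorem and of Potter's bound \citep[Theorems~1.2.1 and~1.5.6]{bgt1987}. We include its proof.

\begin{lemma}\label{lem-tail}
Under (i$'$), $g(z/t)/g(z)\to1$ as $z\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$. Moreover, for each $\eta>0$ there are $C$ and $z_0$ such that
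\begin{equation}\label{eq-potter}
g(z/t)\le C(1+t)^\eta g(z)\qquad\text{for all }t>0\text{ and }z\ge z_0.
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $N\ge1$. For $t\in[2^{-N},2^N]$ and $z\ge2^NM$, the value $g(z/t)$ lies between $g(2^Nz)$ and $g(2^{-N}z)$. Both are asymptotic to $g(z)$ by (i$'$), which proves the first claim.

For the second, choose $z_0\ge M$ such that $g(s)\le2^\eta g(2s)$ for all $s\ge z_0$. Put $s:=\max(z/t,z_0)$, and now let $N$ be the least nonnegative integer with $2^N\ge t$. Then
\[
g(z/t)\stackrel{a}{\le}Cg(s)\stackrel{b}{\le}C2^{N\eta}g(2^Ns)\stackrel{c}{\le}C(1+t)^\eta g(z).
\]
Step $a$ holds with $C=(\sup g)/g(z_0)$. Step $b$ consists of $N$ doublings. Step $c$ follows from $2^N\le2(1+t)$ and $2^Ns\ge z\ge M$.
\end{proof}

\begin{proof}[Proof of Result (a)]
There is nothing to prove if $\ell=0$, so let $\ell\ge1$ and $\eta:=1/(2\ell)$. Each difference $r_i-r_j$ is affine in $\omega$ with slope $v_i-v_j$. Hence there is a $\delta>0$ such that, for all large $\omega$, we have $d_{ij}\ge\delta$ whenever $i\ne j$, and $d_{ij}\ge\delta\omega$ whenever $v_i\neq v_j$. We consider only large $\omega$, and define
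\[
F:=\prod_{i\in O}f(y_i),\qquad R(\beta,\sigma):=\prod_{i\in O}\frac{L_i}{f(y_i)}.
\]
For $i\in O$ and $\beta\ne r_i$, the definition of $g$ gives
\begin{equation}\label{eq-ratio}
\frac{L_i}{f(y_i)}=w_i\,\frac{g(|y_i|/t_i)}{g(|y_i|)},
\qquad\text{where}\quad
w_i:=\frac{|r_i|}{|r_i-\beta|},\quad t_i:=w_i\sigma|x_i|^\theta.
\end{equation}
Since $w_i\to1$ uniformly for bounded $\beta$, Lemma~\ref{lem-tail} shows that
\begin{equation}\label{eq-limit}
R\to1\quad\text{uniformly on compact subsets of }\re\times(0,\infty).
\end{equation}
We now find the limit of $m(\yn)/F=\sum_jA_j/F$.

\medskip
\noindent\textbf{Intervals of the outliers.} Let $j\in O$. By (ii$'$), at least $n-(k-1)=\ell+1$ observations have a velocity other than $v_j$. Let $S$ consist of $\ell+1$ of them. Since $k\ge3$, we have $|S|\le n-2$, and Lemma~\ref{lem-interval} gives $A_j\le C\omega^{-\ell-1}$.

On the other hand, (\ref{eq-potter}) with $t=z=|y_i|$ gives $f(y_i)\ge c\,\omega^{-1-\eta}$ for $i\in O$, so that $F\ge c\,\omega^{-\ell-1/2}$. Therefore $A_j/F\le C\omega^{-1/2}\to0$.

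\medskip
\noindent\textbf{Intervals of the nonoutliers.} With $U:=\bigcup_{j\in K}I_j$,
\begin{equation}\label{eq-main}
\sum_{j\in K}\frac{A_j}{F}
=\int_{\re}\int_0^\infty\mathbf 1_U(\beta)R(\beta,\sigma)\,\pi(\beta,\sigma)\lik(\beta,\sigma\mid\yk)\,d\sigma\,d\beta.
\end{equation}
Every fixed $\beta$ eventually belongs to $U$, so $\mathbf 1_UR\to1$ pointwise by (\ref{eq-limit}). If $j\in K$, $\beta\in I_j$ and $i\in O$, then $w_i\le2|r_i|/|r_i-r_j|\le3$, because $r_j$ is fixed and $|r_i|\to\infty$. It follows from (\ref{eq-potter}) and (\ref{eq-ratio}) that
\[
\mathbf 1_UR\le C(1+\sigma)^{\ell\eta}=C(1+\sigma)^{1/2}.
\]
It remains to check that $(1+\sigma)^{1/2}\pi(\beta,\sigma)\lik(\beta,\sigma\mid\yk)$ is integrable. On $\sigma\le1$, this follows from Proposition~\ref{prop-proper}. On $\sigma>1$, bound the prior by $C$, bound $k-1$ of the factors $L_i$ by $C/\sigma$, and integrate the last one using $\int_{\re}L_i\,d\beta=1/|x_i|$. What is left is at most $C\sigma^{3/2-k}\le C\sigma^{-3/2}$, which is integrable. By dominated convergence, (\ref{eq-main}) tends to $m(\yk)$.
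\end{proof}

\begin{proof}[Proof of Results (b) and (e)]
Let $Q:=m(\yk)FR/m(\yn)$. By the definitions,
\begin{equation}\label{eq-Q}
\pi(\beta,\sigma\mid\yn)=Q\,\pi(\beta,\sigma\mid\yk),
\qquad
\frac{m(\yk)}{m(\yn)}\lik(\beta,\sigma\mid\yn)=Q\,\lik(\beta,\sigma\mid\yk).
\end{equation}
On each rectangle, $Q\to1$ uniformly by result~(a) and (\ref{eq-limit}), while $\pi(\beta,\sigma\mid\yk)$ and $\lik(\beta,\sigma\mid\yk)$ are bounded.
\end{proof}

\begin{proof}[Proof of Results (c) and (d)]
Probability densities that converge pointwise to a probability density converge to it in $L_1$ \citep{scheffe1947}, so (b) implies (c). By (c), the posterior probability of every Borel set converges, which gives (d).
\end{proof}

This completes the proof of Theorem~\ref{thm-main}. The two remarks below concern its assumptions.

\begin{remark}
\citet{dg2019} note that $k\ge2$ is enough when $\sigma\pi(\beta,\sigma)$ is bounded. The proof above covers this variant. Step $a$ of Lemma~\ref{lem-interval} then needs no index outside $S\cup\{j\}$, so $|S|=n-1$ is allowed. In the final integrability check, the prior supplies one more factor $1/\sigma$.
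\end{remark}

\begin{remark}\label{rem-ties}
Suppose that $r_1=r_2$ and $\pi(\beta,\sigma)=1/\sigma$, and fix $\omega$. By (\ref{eq-potter}) with $t=z$ and $\eta=1/n$, we have $f(z)\ge c(1+|z|)^{-1-1/n}$ on $\re$. On the set $|\beta-r_1|\le\sigma\le1$, the factors $L_1$ and $L_2$ are then at least of order $1/\sigma$, and each other factor is at least of order $\sigma^{1/n}$. Thus $m(\yn)$ is at least a positive multiple of $\int_0^1\sigma^{-2+(n-2)/n}\,d\sigma=\infty$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop-sharp}}\label{sec-proof-sharp}

Sufficiency was shown in Section~\ref{sec-proof-main}. For the converse, let $\pi\equiv1$ and assume (b). The identities (\ref{eq-ratio}) and (\ref{eq-Q}) hold without (i$'$) or (ii$'$). They show that $Q\to1$ pointwise and that, with $z_i:=|y_i|/|x_i|^\theta$,
\[
\prod_{i\in O}\frac{g(z_i/2)}{g(z_i)}=\frac{Q(0,2)}{Q(0,1)}\longrightarrow1.
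\]
Each factor is eventually at least $1$, so each tends to $1$. Since $z_i$ runs through all large real numbers as $\omega$ does, (i$'$) holds. Consequently (\ref{eq-limit}) holds, and $Q\to1$ gives (a). Result (c) follows from (b) as before.

Now suppose that $q\ge k$ outliers, including observation $j$, share a velocity. Let $E:=[r_j,r_j+1]\times[1,2]$. On $E$, the standardised residuals of these $q$ observations are bounded, so their factors satisfy $L_i\ge c$. For the other $n-q$ observations, $|u_i|/\omega$ stays between two positive constants when $\omega$ is large, so Lemma~\ref{lem-tail} gives $L_i\ge cf(\omega)$. The same lemma and (a) give $m(\yn)\le Cf(\omega)^\ell$. Therefore
\[
\mathbb P\big((\beta,\sigma)\in E\mid\yn\big)\ge cf(\omega)^{n-q-\ell}=cf(\omega)^{k-q},
\]
which is bounded away from $0$. But $\mathbb P((\beta,\sigma)\in E\mid\yk)\to0$, because $|r_j|\to\infty$. This contradicts (c), so (ii$'$) holds. \qed

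\end{document}
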